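# HOW OFTEN CAN A CONVEXITY-PRESERVING SMOOTHER KEEP NOISY EDGES IN ONE PIECE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linearly involved generalized minimax concave (GMC) model spends a fraction $\theta\in(0,1]$ of the curvature of its data term on a nonconvex penalty. We study how often *any* penalty with this budget can estimate a piecewise constant signal accurately and with no extra edge. The signal has $k$ well-separated edges of fixed heights at random positions, and its length $n$ tends to infinity. It is observed in Gaussian noise of fixed variance, either directly or through at least $\sqrt n\log^3n$ Gaussian measurements.

For $\theta<1$, the success probability stays away from one at every signal-to-noise ratio (SNR). As the SNR per sample then tends to zero, its best value tends to $\theta^k$. For penalties that are asymptotically indifferent to edge positions, we find the best value at every SNR, and its low-SNR limit is $(\theta^2/(2-\theta))^k$. Explicit GMC models approach the first optimum and attain the second. With the standard GMC matrix, the success probability in denoising tends to zero whenever two consecutive edges have the same direction.

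***Index Terms***— Edge-preserving smoother, convexity-preserving penalty, generalized minimax concave penalty, change points, random walk

## 1. INTRODUCTION

A piecewise constant signal is commonly estimated from $y\in\mathbb R^m$ by solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ J_y(x):=\tfrac12\|y-Ax\|^2+\psi(x).\tag{1}$$

The total variation (TV) smoother [2] takes $\psi=\mu\|D\cdot\|_1$, where $(Dx)_t=x_{t+1}-x_t$. Following [3, 4], one may take a nonconvex $\psi$ for which $J_y$ is still convex. Abe, Yamagishi, and Yamada [1] did this for arbitrary $A$ by composing Selesnick's GMC penalty $\Psi_B$ [5] with a matrix $L$, such as $L=D$ (see also [6–8]). Their choice of $B$ has a parameter $\theta$ and guarantees that

$$\psi+\tfrac\theta2\|A\cdot\|^2\ \text{ is convex.}\tag{2}$$

The value $\theta=1$ is the limit of overall convexity. With $\theta=0.9$, their experiment gave much sharper edges than TV.

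The TV smoother inserts false edges between two edges of the same direction [9, 10]. Separable convexity-preserving penalties can avoid this when the edges are sufficiently tall [11]. The nonconvex $\ell_0$ smoother asymptotically finds the right number of edges at any fixed SNR [12]. Recent limit theory for TV describes its error inside flat regions [13], and the barriers of [14] concern the risk of convex penalties in regression. None of these results answers the following question: *over all penalties satisfying (2), how large can the probability be that every noisy edge is returned as a single edge?*

We answer it for fixed $k$ and $n\to\infty$, in the model of Section 2.3. Let $\rho_j$ be the height of the $j$-th edge divided by the noise level.

- No penalty satisfying (2) has limiting success probability above $\prod_j(1-(1-\theta)e^{-\rho_j^2/8})$ (Theorem 1). This is sharp as the $\rho_j$ tend to zero.
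- For penalties that do not favor particular edge positions, the optimum is exactly $\prod_jF(\theta,\rho_j)$, with $F$ given in (5) (Theorems 2 and 3).
- Both statements of sharpness are proved within the model of [1], using a new $B$ (Theorem 3). For $\theta=1$, the resulting convex smoother succeeds with probability tending to one.
- For $L=D$ and every admissible $B$, exact reproduction of edges much lower than the true ones forces a small success probability (Theorem 4).

Two-sided random walks are classical in change-point estimation [15], and monotone regression at a jump is studied in [16]. Our $B$ combines [1, Proposition 2] with cycle spinning [17], and we analyze it by a dual certificate, as in [11, 18].

## 2. PRELIMINARIES

### 2.1. Notation

An *edge* of $x$ is an index $t$ with $(Dx)_t\ne0$. For $0\le t\le n$, the step $s_t\in\mathbb R^n$ has entries $(s_t)_i=1\{i>t\}$. Thus $s_0$ is the all-ones vector and $s_n=0$. Put $S:=[s_1\cdots s_{n-1}]$, so that $x=x_1s_0+SDx$. For $\omega\in[0,1]$, put $s_{t+\omega}:=s_t-\omega e_{t+1}$, where $e_i$ is the $i$-th unit vector. The standard normal density and distribution function are $\varphi$ and $\Phi$.

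### 2.2. Linearly involved GMC penalty

For $\mu>0$ and a matrix $B$, let $M:=\mu B^{\mathsf T}B$ and

$$E(v):=\min_{\bar v}\left[\mu\|\bar v\|_1+\tfrac12(v-\bar v)^{\mathsf T}M(v-\bar v)\right].$$

The GMC penalty is defined by $\mu\Psi_B=\mu\|\cdot\|_1-E$.

**Fact 1** ([1, 5]).

*(a) If $\|Mv\|_\infty\le\mu$, then $E(v)=\frac12v^{\mathsf T}Mv$.*

*(b) $E$ is convex and differentiable. For any minimizing $\bar v$, we have $\nabla E(v)=M(v-\bar v)\in\mu\,\partial\|\cdot\|_1(\bar v)$.*

*(c) For $L$ of full row rank, $\psi=\mu\Psi_B\circ L$ satisfies (2) if and only if $L^{\mathsf T}ML\preceq\theta A^{\mathsf T}A$.*

Part (c) is [1, Proposition 1] applied to $\sqrt\theta A$.

### 2.3. Observation model

Fix $\theta\in(0,1]$, $k\ge1$, $\sigma>0$, and levels $a_0,\dots,a_k$ with $h_j:=a_j-a_{j-1}\ne0$. Put $\rho_j:=|h_j|/\sigma$. Fix $0<\alpha_1<\alpha_1'<\dots<\alpha_k<\alpha_k'<1$, and let $I_j$ be the set of integers in $[\alpha_jn,\alpha_j'n]$. Define

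$$X(u):=a_0s_0+\sum_{j=1}^kh_js_{u_j},\qquad x_\star:=X(\tau),\qquad y:=Ax_\star+\varepsilon.$$

Here $\tau$ is uniform on $\prod_jI_j$ and $\varepsilon\sim N(0,\sigma^2\mathrm I_m)$. Either $A=\mathrm I_n$, or $A$ has independent $N(0,1/m)$ entries and $m\ge\sqrt n\log^3n$. The variables $A,\tau,\varepsilon$ are independent.

Choose an accuracy $r=r_n$ with $r/\log^2n\to\infty$ and $r=o(\sqrt n)$. In the Gaussian case, require also $r^2\log n=o(m)$. The choice $r=n^{1/4}$ is always allowed.

A penalty $\psi:\mathbb R^n\to\mathbb R$ may depend on $n$, measurably on $A$, and on all the fixed parameters. It may not depend on $\tau$ or $\varepsilon$. All results below refer to this model.

**Definition 1.** *Sharp recovery* is the event $\mathcal S$ that some minimizer $x$ of $J_y$ has at most $k$ edges and satisfies $\|x-x_\star\|\le r$.

The edges need not be at their exact positions, which cannot be identified reliably at a fixed SNR.

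## 3. LIMITS OF CONVEXITY-EDGE-PRESERVING SMOOTHERS

### 3.1. Upper bounds on the probability of sharp recovery

**Theorem 1** (Arbitrary penalties). *For every sequence of penalties satisfying (2),*

$$\limsup_{n\to\infty}\mathbb P(\mathcal S)\le\prod_{j=1}^k\left(1-(1-\theta)e^{-\rho_j^2/8}\right).\tag{3}$$

The proof slides the true edges continuously while holding the noise fixed. Condition (2) limits how fast the estimate can move. Each estimated edge must therefore spend a fraction $1-\theta$ of the journey in transit between positions.

A more precise answer holds for penalties that have no preferred positions.

**Definition 2.** A sequence of penalties is *shift-neutral* if, for every $\eta>0$, $\sup|\psi(x')-\psi(x)|\to0$ in probability. The supremum is over signals $x$ with $k$ edges, $\|x\|_\infty\le1/\eta$, and all pieces of length at least $\eta n$, and over $x'$ obtained by moving one edge of $x$ by one sample.

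Every penalty of the form $\sum_t\phi_n((Dx)_t)$ is shift-neutral, including TV and those of [11].

For $c,\rho>0$ and independent standard normal variables $N_i$, let

$$R_c:=\max_{b\ge0}\sum_{i=1}^b\Big(\frac{N_i}\rho-c\Big),\qquad q(c):=\mathbb P(R_c=0)=\exp\Big(-\sum_{b\ge1}\frac{\Phi(-c\rho\sqrt b)}b\Big).\tag{4}$$

The last equality is Fact 3 in the Appendix. With $c=\theta/2$, $d=1-c$, and $R_c,R_d$ independent, define

$$F(\theta,\rho):=2\,\frac{q(c)}{q(d)}\,\mathbb P(R_d\ge R_c)-q(c)^2.\tag{5}$$

**Proposition 1.** *We have $F(1,\rho)=1$, $\lim_{\theta\downarrow0}F(\theta,\rho)=0$, and*

$$\lim_{\rho\downarrow0}F(\theta,\rho)=\frac{\theta^2}{2-\theta}.$$

**Theorem 2** (Shift-neutral penalties). *For every shift-neutral sequence satisfying (2),*

$$\limsup_{n\to\infty}\mathbb P(\mathcal S)\le\prod_{j=1}^kF(\theta,\rho_j).$$

### 3.2. How to attain the bounds

For $L=D$, the matrix of [1, Proposition 2] is obtained by projecting out the image under $A$ of the constant signals. We instead project out the image of the blockwise constant signals, and average over the block offsets.

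Put $\ell:=\lceil\sqrt n\log n\rceil$ and $\mu:=\ell\log n$. For $0\le o<\ell$, let $V_o$ be the space of signals whose edges are all congruent to $o$ modulo $\ell$. Let $P_o$ be the orthogonal projector onto $AV_o$, and define

$$H:=\frac1\ell\sum_{o=0}^{\ell-1}(\mathrm I_m-P_o),\qquad B:=\sqrt{\theta/\mu}\;H^{1/2}AS.\tag{6}$$

For an integer $\Delta\ge1$, let $W:=\operatorname{diag}(w_t)$, where $w_t=1$ if $\Delta$ divides $t$ and $w_t=2$ otherwise. Set

$$\psi_\Delta:=\mu\Psi_{BW^{-1}}\circ(WD).$$

In particular, $\psi_1=\mu\Psi_B\circ D$. Since $HAs_0=0$,

$$\mu D^{\mathsf T}B^{\mathsf T}BD=\theta A^{\mathsf T}HA\preceq\theta A^{\mathsf T}A.$$

Thus every $\psi_\Delta$ satisfies (2) and gives an instance of [1, Problem 1]. The construction uses no knowledge of $k$, $\sigma$, or the signal.

**Theorem 3** (Attainment).

*(a) The sequence $\psi_1$ is shift-neutral, and $\mathbb P(\mathcal S)\to\prod_jF(\theta,\rho_j)$.*

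*(b) For $\psi_\Delta$, we have $\liminf_{\Delta\to\infty}\liminf_{n\to\infty}\mathbb P(\mathcal S)\ge\theta^k$.*

*Both statements remain true if $\mathcal S$ also requires the minimizer to be unique.*

Theorems 1–3 and Proposition 1 give the following.

**Corollary 1.** *Take the supremum of $\limsup_n\mathbb P(\mathcal S)$ over sequences satisfying (2). As $\max_j\rho_j\to0$, this supremum tends to $\theta^k$. If it is restricted to shift-neutral sequences, it tends to $(\theta^2/(2-\theta))^k$. At any fixed $\rho_1,\dots,\rho_k$, a sequence with $\mathbb P(\mathcal S)\to1$ exists if and only if $\theta=1$.*

### 3.3. The cost of exact unbiasedness

A usual aim in choosing $B$ is to reproduce noiseless edges exactly. Achieving this for low edges makes taller edges split under noise.

**Theorem 4.** *Let $\psi=\mu\Psi_B\circ D$ satisfy (2), with arbitrary $\mu=\mu_n$ and $B=B_n$. Fix $\gamma\in(0,1/2]$ and $\eta>0$. Suppose that, with probability tending to one, $\gamma x$ minimizes $J_{\gamma Ax}$ for every $k$-edge signal $x$ whose levels are within $\eta$ of $a_0,\dots,a_k$ and whose $j$-th edge is within $\eta n$ of $I_j$ for each $j$. Then*

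$$\limsup_{n\to\infty}\mathbb P(\mathcal S)\le\prod_{j=1}^kF(2\gamma\theta,\rho_j).$$

For $A=\mathrm I_n$ and $L=D$, the design in [1, Proposition 2] is $M=\theta(DD^{\mathsf T})^{-1}$.

**Proposition 2.** *For $A=\mathrm I_n$ and this design, $\mathbb P(\mathcal S)\to0$ in each of the following cases:*

*(a) $\mu_n=o(n)$;*

*(b) $h_jh_{j+1}>0$ for some $j$, and $\mu_n>0$ is arbitrary.*

## 4. NUMERICAL VALUES

The table evaluates the two limits in Corollary 1.

| $\theta$ | Any penalty, $k=1$ | Shift-neutral, $k=1$ | Any penalty, $k=10$ | Shift-neutral, $k=10$ |
|---|---|---|---|---|
| 0.5 | 0.500 | 0.167 | 0.001 | $<10^{-7}$ |
| 0.9 | 0.900 | 0.736 | 0.349 | 0.047 |
| 0.99 | 0.990 | 0.970 | 0.904 | 0.740 |
| 1 | 1 | 1 | 1 | 1 |

For denoising a staircase with $k\ge2$, the design of [1] has limit $0$ in every row. These values concern long signals with low SNR per sample. They do not describe the experiment with $n=128$ in [1].

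## 5. CONCLUDING REMARK

In the model of Section 2.3, the parameter $\theta$ limits the probability of sharp recovery for every penalty. With the matrix (6), the linearly involved GMC model is asymptotically optimal among shift-neutral penalties at every SNR. Its weighted version approaches the optimum over all penalties as the SNR tends to zero. We have not determined the unrestricted optimum for $\theta<1$ at a fixed SNR, nor treated a growing number of edges.

## Appendix

### A. Tools

**Fact 2** ([19, Theorem II.13]). *For $b\le m$, the singular values of an $m\times b$ standard Gaussian matrix lie within $\sqrt b+v$ of $\sqrt m$ with probability at least $1-2e^{-v^2/2}$.*

**Fact 3** (Sparre Andersen; [20, Section XII.7]). *A random walk $(T_b)$ started at zero satisfies $\mathbb P(T_b\le0\ \forall b\ge1)=\exp(-\sum_{b\ge1}\mathbb P(T_b>0)/b)$.*

Two signals with at most $4k$ edges each lie in one of at most $n^{8k}$ subspaces of dimension $8k+1$. By Fact 2 and a union bound, with probability tending to one, all such pairs satisfy

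$$|\langle Az,Az'\rangle-\langle z,z'\rangle|\le\delta\|z\|\|z'\|,\tag{7}$$

where $\delta=O(\sqrt{\log n/m})$. For $A=\mathrm I_n$, take $\delta=0$. In both cases $\delta r\to0$.

We assume (7) throughout. We also discard events of vanishing probability to replace convergence in probability by deterministic $o(1)$ bounds.

**Lemma 1.** *Suppose that $x$ has at most $k$ edges and $\|x-X(i)\|\le2r$ for some $i\in\prod_jI_j$. For large $n$, it has exactly $k$ edges $t_1<\dots<t_k$, with $t_j-i_j=O(r^2)=o(n)$. Its levels are $a_j+o(1)$, and so its jumps are $g_j=h_j+o(1)$.*

*Proof.* If $x$ is constant on $(i_j-b,i_j+b]$, with $b=o(n)$, its squared error there is at least $bh_j^2/2$. So it has an edge within $O(r^2)$ of each $i_j$, and these are all its edges. Each piece overlaps the corresponding piece of $X(i)$ in order $n$ samples. Its level therefore has error $O(r/\sqrt n)$. ∎

**Lemma 2.** *Assume (2). If $x$ minimizes $J_y$, then for every $z$,*

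$$\langle y-Ax,Az\rangle\le\psi(x+z)-\psi(x)+\tfrac\theta2\|Az\|^2.\tag{8}$$

*If also $x'$ minimizes $J_{y'}$, then*

$$(1-\theta)\|A(x'-x)\|^2\le\langle y'-y,A(x'-x)\rangle.\tag{9}$$

*Proof.* The function $f(z)=\psi(x+z)+\frac\theta2\|Az\|^2$ is convex. For $0<\lambda<1$,

$$0\le J_y(x+\lambda z)-J_y(x)\le\lambda\big[f(z)-f(0)-\langle y-Ax,Az\rangle\big]+O(\lambda^2).$$

Letting $\lambda\downarrow0$ gives (8). Adding (8) for $(y,x,x'-x)$ and for $(y',x',x-x')$ gives (9). ∎

### B. Proof of Theorem 1

We may assume $\theta<1$. Fix $A$ satisfying (7); all estimates are uniform in $A$ and $\psi$. For $i\in\prod_jI_j$, let $\mathcal E_i$ be the closed set of $y$ for which some minimizer has at most $k$ edges and lies within $2r$ of $X(i)$.

**Step 1: a volume bound.** Fix $K\subset\{1,\dots,k\}$, integers $i_j\in I_j$ for $j\notin K$, and $v\in\mathbb R^m$. Let $\Omega:=\prod_{j\in K}(I_j+[0,1))$, a box with sides of order $n$. Extend each $u\in\Omega$ by $u_j=i_j$ for $j\notin K$, and put

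$$\mathcal U(v):=\{u\in\Omega: AX(u)+v\in\mathcal E_{\lfloor u\rfloor}\}.$$

We claim that, uniformly,

$$|\mathcal U(v)|/|\Omega|\le\theta^{|K|}+o(1).\tag{10}$$

This is trivial for empty $K$. Otherwise, for each $u\in\mathcal U(v)$ choose a qualifying minimizer whose edge vector $t(u)$ is lexicographically smallest. The map $t(\cdot)$ is measurable and takes finitely many values.

Consider $u,u'\in\mathcal U(v)$, with minimizers $x,x'$ and edge vectors $t,t'$. Put $z=X(u')-X(u)$ and $U=\sum_{j\in K}h_j^2|u_j-u_j'|$. Near $I_j$, the vector $z$ has $\ell_1$ norm $|h_j||u_j-u'_j|$ and entries bounded by $|h_j|$. By Lemma 1, the entries of $x'-x$ there have magnitude at most $|h_j|+o(1)$. Between $t_j$ and $t'_j$ they have magnitude at least $|h_j|-o(1)$. Hence

$$\|z\|^2\le U,\qquad\langle z,x'-x\rangle\le(1+o(1))U,\qquad\|x'-x\|^2\ge(1-o(1))\sum_jh_j^2|t_j-t_j'|.$$

By (7) and (9),

$$(1-\theta)(1-\delta)\|x'-x\|^2\le\langle z,x'-x\rangle+\tfrac\delta2\big(\|z\|^2+\|x'-x\|^2\big).$$

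It follows that

$$\sum_{j\in K}h_j^2|u_j-u_j'|\ge(1-\theta-o(1))\sum_{j\in K}h_j^2|t_j-t_j'|.\tag{11}$$

Fix $0<\eta<1-\theta$. By (11), the map $u\mapsto(u_j-\eta t_j(u))_{j\in K}$ is injective on $\mathcal U(v)$ for large $n$. It is a piecewise translation, so it preserves volume. Since $t_j(u)=u_j+o(n)$, its image lies within $o(n)$ of $(1-\eta)\Omega$. Letting $\eta\uparrow1-\theta$ proves (10).

**Step 2: noise hides fractional positions.** Let $\beta$ be the uniform law on $\{0,1\}$, and put $\pi_j=e^{-\rho_j^2/8}$. Define a signed measure $\nu_j$ by

$$\beta=\pi_j\,\mathrm{Leb}_{[0,1]}+\nu_j.$$

The mixture $\int N(-\omega h_j,\sigma^2)\,\nu_j(d\omega)$ is a *nonnegative* measure of mass $1-\pi_j$. To see this, center at $-h_j/2$ and scale by $\sigma$. The $\beta$-mixture then has density $\pi_j\varphi(v)\cosh(\rho_jv/2)$. The Lebesgue mixture has density

$$\varphi(v)\int_{-1/2}^{1/2}e^{-\rho_j^2\omega^2/2}\cosh(\rho_j\omega v)\,d\omega\le\varphi(v)\cosh(\rho_jv/2).$$

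**Step 3: averaging.** Up to $O(1/n)$ in total variation, $\tau$ has the law of $i+\omega$, where $i$ is uniform on $\prod_jI_j$ and $\omega\sim\beta^{\otimes k}$. Since $\|X(i+\omega)-X(i)\|=O(1)$, the event $\mathcal S$ implies $y\in\mathcal E_i$.

Expand $\beta^{\otimes k}$ using Step 2, and let $K$ index the Lebesgue factors. For fixed $(i_j)_{j\notin K}$, the corresponding contribution to $\mathbb P(y\in\mathcal E_i)$ is

$$\Big(\prod_{j\in K}\pi_j\Big)\int\frac{|\mathcal U(v)|}{|\Omega|}\,\Gamma(dv),\qquad\Gamma:=\int N\Big(-\sum_{j\notin K}\omega_jh_jAe_{i_j+1},\ \sigma^2\mathrm I_m\Big)\prod_{j\notin K}\nu_j(d\omega_j).$$

If the vectors $Ae_{i_j+1}$ were orthonormal, Step 2 would make $\Gamma$ nonnegative with mass $\prod_{j\notin K}(1-\pi_j)$. By (7), they are within $O(\delta)$ of an orthonormal family. Thus $\Gamma$ is within $O(\delta)$ in total variation of such a measure. By (10),

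$$\mathbb P(\mathcal S)\le\sum_K\prod_{j\in K}\theta\pi_j\prod_{j\notin K}(1-\pi_j)+o(1),$$

which is (3). ∎

### C. The random walk and proof of Proposition 1

Let $Y_i=1\{i>0\}+N_i/\rho$ for $i\in\mathbb Z$. For $t\in\mathbb Z$, let $\mathcal C_t(c)$ be the event that

$$\frac1b\sum_{i=t-b+1}^tY_i\le c\quad\text{and}\quad\frac1b\sum_{i=t+1}^{t+b}Y_i\ge1-c\tag{12}$$

for all $b\ge1$.

**Lemma 3.** *For $0<c\le1/2$, the events $\mathcal C_t(c)$ are almost surely disjoint, and $\sum_t\mathbb P(\mathcal C_t(c))=F(2c,\rho)$. Also, $\mathcal C_t(c)=\bigcup_{c'<c}\mathcal C_t(c')$ almost surely.*

*Proof.* If the events at $t<t'$ both occur, the mean over $(t,t']$ lies in $[1-c,c]$, which has probability zero. The two means in (12) tend to $0$ and $1$, and almost surely none equals its threshold. This proves the last assertion.

Let $t\ge0$ and $d=1-c$. The right-hand conditions in (12) have probability $q(c)$ and are independent of the left-hand conditions. Sum $c-Y_i$ backwards from $t$. The first $t$ partial sums form a walk $T$ with drift $-d$, and the left-hand conditions become

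$$T_1,\dots,T_t\ge0,\qquad T_t\ge R_c,$$

where $R_c$ is independent of $T$.

Reversing the $t$ increments preserves $T_t$ and turns the first condition into $T_t=\max_{0\le b\le t}T_b$. Independently, the walk never exceeds $T_t$ after time $t$ with probability $q(d)$. Its overall maximum has the law of $R_d$ and is attained at a unique time. Therefore

$$\sum_{t\ge0}\mathbb P(\mathcal C_t(c))=\frac{q(c)}{q(d)}\,\mathbb P(R_d\ge R_c).$$

The symmetry $Y_i\mapsto1-Y_{1-i}$ exchanges $t$ and $-t$, and $\mathbb P(\mathcal C_0(c))=q(c)^2$. This gives (5). ∎

*Proof of Proposition 1.* If $\theta=1$, the two maxima have the same law, whose only atom is at zero. So $\mathbb P(R_d\ge R_c)=(1+q(c)^2)/2$ and $F=1$. By (4), $q(c)\to0$ when $c\rho\to0$. Since $q(d)\ge q(1/2)>0$, the limit as $\theta\downarrow0$ follows.

Now let $\rho\downarrow0$. The function $f(s)=\int_c^ds^{-1/2}\varphi(v\sqrt s)\,dv$ is nonincreasing, and its integral over $(0,\infty)$ is $\log(d/c)$. By (4),

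$$\log\frac{q(d)}{q(c)}=\sum_{b\ge1}\rho^2f(\rho^2b)\longrightarrow\log\frac dc.$$

Moreover, $\rho^2R_c$ has the law of the maximum, over times $0,\rho^2,2\rho^2,\dots$, of Brownian motion with drift $-c$. It converges in law to the maximum over all times, which is exponential with rate $2c$. Hence $\mathbb P(R_d\ge R_c)\to c/(c+d)=c$, and $F\to2c^2/d=\theta^2/(2-\theta)$. ∎

### D. Proof of Theorem 2

Write $A^{\mathsf T}\varepsilon=\chi\sigma Z$, where $Z$ is standard Gaussian and independent of $\tau$, and $\chi\to1$ in probability. For $A=\mathrm I_n$, take $\chi=1$. For Gaussian $A$, take $\chi=\|\varepsilon\|/(\sigma\sqrt m)$ and condition on $\varepsilon$ to obtain the law of $Z$.

For a sufficiently small fixed $\eta_0>0$, define

$$Y^{(j)}_i:=1\{i>0\}+\sigma Z_{\tau_j+i}/h_j,\qquad|i|\le\eta_0n.$$

These use disjoint coordinates of $Z$. Extend them to independent sequences as in Appendix C, with $\rho=\rho_j$.

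On $\mathcal S$, let $x$ be a qualifying minimizer, with edges $t_j$ and jumps $g_j$ as in Lemma 1. Move its $j$-th edge to an integer $u\neq t_j$ with $|u-\tau_j|\le\eta_0n$. This adds $z=g_j(s_u-s_{t_j})$. With $b=|u-t_j|$, shift-neutrality and (8) give

$$\langle y-Ax,Az\rangle\le\tfrac\theta2\|Az\|^2+o(1)\,b.\tag{13}$$

By (7), the left side equals $\langle x_\star+\chi\sigma Z-x,z\rangle+O(\delta r\sqrt b)$.

If $u<t_j$, then $z=g_j$ and $x=a_{j-1}+o(1)$ on $(u,t_j]$. Dividing (13) by $g_jh_jb$ gives

$$\frac1b\sum_{u<i\le t_j}\Big(1\{i>\tau_j\}+\frac{\chi\sigma Z_i}{h_j}\Big)\le\frac\theta2+o(1).$$

Moving the bounded indicator term to the right and dividing by $\chi$ shows that we may replace $\chi$ by one. If $u>t_j$, then $z=-g_j$ and $x=a_j+o(1)$ on $(t_j,u]$. The same argument bounds the mean there below by $1-\theta/2-o(1)$.

Fix $c'\in(\theta/2,1)$. For large $n$, each $Y^{(j)}$ thus satisfies (12) at $t=t_j-\tau_j$, with threshold $c'$, for every interval with endpoints in $[-\eta_0n,\eta_0n]$. For a given $t\ne0$, the condition on the interval between $0$ and $t$ has probability at most $e^{-(1-c')^2\rho_j^2|t|/2}$. This bound is summable in $t$. Independence and dominated convergence give

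$$\limsup_n\mathbb P(\mathcal S)\le\prod_j\sum_t\mathbb P\big(Y^{(j)}\in\mathcal C_t(c')\big).$$

Let $c'\downarrow\theta/2$ and apply Lemma 3. ∎

### E. Proof of Theorem 3

For the matrix (6), $M_{tu}=\theta\langle As_t,HAs_u\rangle$. This formula extends by zero to $u\in\{0,n\}$. Define

$$\kappa(b):=\frac{(\ell-|b|)^3-(\ell-|b|)}{6\ell^2}\quad(|b|\le\ell),\qquad\kappa(b):=0\quad(|b|>\ell).$$

Then $\kappa(0)\sim\ell/6$, and for $1\le b\le\ell$,

$$\kappa(b-1)-\kappa(b)=\frac{(\ell-b+1)(\ell-b)}{2\ell^2}\ge\frac12-\frac b\ell.\tag{14}$$

**Lemma 4.** *With probability tending to one, uniformly for $\ell\le t\le n-\ell$ and all $u$,*

$$M_{tu}=\theta\kappa(u-t)+o(\ell),\qquad M_{t,u-1}-M_{tu}=\theta[\kappa(u-1-t)-\kappa(u-t)]+o(1).$$

*Proof.* Let $\zeta_{o,t}$ be the component of $s_t$ orthogonal to $V_o$. Suppose that $t\le u$ lie in a common block $[t_-,t_-+\ell]$ with $t_-\equiv o$. Then

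$$\langle\zeta_{o,t},\zeta_{o,u}\rangle=(t-t_-)(t_-+\ell-u)/\ell.$$

If there is no common block, the inner product is zero. The case $u<t$ is symmetric. Since $\sum_{i=0}^bi(b-i)=(b^3-b)/6$, the average over $o$ is $\kappa(u-t)$. This proves the lemma for $A=\mathrm I_n$, with no error.

For Gaussian $A$, we have $(\mathrm I-P_o)As_t=(\mathrm I-P_o)A\zeta_{o,t}$. Condition on the restriction of $A$ to $V_o$. On $V_o^\perp$, the map $(\mathrm I-P_o)A$ is then, up to an isometry, a matrix with $m-\dim V_o$ rows of independent $N(0,1/m)$ entries. Also $\dim V_o\le n/\ell+2$. By Fact 2, for any polynomial number of fixed pairs $\zeta,\zeta'\in V_o^\perp$, and simultaneously for all $o$, it changes their inner products by

$$O\Big(\frac n{\ell m}\Big)|\langle\zeta,\zeta'\rangle|+O\Big(\sqrt{\frac{\log n}m}\Big)\|\zeta\|\|\zeta'\|.$$

Take $\zeta=\zeta_{o,t}$. Since $\|\zeta_{o,u}\|^2\le\ell$ for all $u$, the choice $\zeta'=\zeta_{o,u}$ gives error $o(\ell)$. The choice $\zeta'=\zeta_{o,u-1}-\zeta_{o,u}$ is the projection of $e_u$, so $\|\zeta'\|\le1$ and $|\langle\zeta,\zeta'\rangle|\le1$. It gives error $o(1)$, because $\ell\log n=o(m)$. ∎

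**Shift-neutrality.** For $x$ as in Definition 2, Lemma 4 gives $\|MDx\|_\infty=O(\ell)<\mu$. By Fact 1(a),

$$\psi_1(x)=\mu\sum_j|g_j|-\tfrac12\sum_{i,j}g_ig_jM_{t_it_j}.$$

Moving one edge by one sample changes each off-diagonal entry in this sum by $o(1)$. Two applications of Lemma 4 and the symmetry of $M$ give $M_{t+1,t+1}-M_{tt}=o(1)$. So $\psi_1$ is shift-neutral.

**Lemma 5.** *Fix $\Delta$, $T<\infty$, and $c'<\theta/2$. With probability tending to one, the following implication holds. Suppose that $t_1,\dots,t_k$ are multiples of $\Delta$ with $|t_j-\tau_j|\le T$. Suppose also that each $Y^{(j)}$ satisfies (12) at $t_j-\tau_j$, with threshold $c'$, for all lengths $b$ divisible by $\Delta$. Then (1) with $\psi_\Delta$ has a unique minimizer $\hat x$, its edges are $t_1,\dots,t_k$, and $\|\hat x-x_\star\|=O(\log^2n)$.*

*Proof.* Assume the estimates of Lemma 4. By a Gaussian union bound, we may also assume that every sum of consecutive entries of $A^{\mathsf T}\varepsilon$ is $O(\sqrt{n\log n})$.

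*The candidate.* Let $\mathcal V=\operatorname{span}\{s_0,s_{t_1},\dots,s_{t_k}\}$ and $\varsigma_j=\operatorname{sgn}h_j$. Every $z\in\mathcal V$ satisfies $\|z\|_\infty=O(\|z\|/\sqrt n)$. For large $n$, therefore,

$$\|Az\|^2-(Dz)^{\mathsf T}MDz\ge(1-\delta-O(\ell/n))\|z\|^2\ge\tfrac12\|z\|^2.\tag{15}$$

Let $\hat x$ minimize over $\mathcal V$ the strictly convex quadratic

$$\tfrac12\|y-Ax\|^2-\tfrac12(Dx)^{\mathsf T}MDx+\mu\sum_j\varsigma_j(Dx)_{t_j}.$$

Since $\|X(t)-x_\star\|=O(1)$, its derivative at $X(t)$ in a unit direction of $\mathcal V$ is $O(1+\sqrt{\log n}+\mu/\sqrt n)$. By (15), $\|\hat x-X(t)\|=O(\log^2n)$. In particular, the levels of $\hat x$ are $a_j+o(1)$.

*The certificate.* Put $p=MD\hat x$, with $p_0=p_n=0$. Since $\|p\|_\infty=O(\ell)<\mu$, Fact 1(a) shows that near $\hat x$,

$$J_y(x)=\tfrac12\|y-Ax\|^2-\tfrac12(Dx)^{\mathsf T}MDx+\mu\|WDx\|_1.$$

Define $\xi_u:=\langle As_u,y-A\hat x\rangle+p_u$. Then $\xi_0=\xi_n=0$ and $\xi_{t_j}=\mu\varsigma_j$. The directional derivative of $J_y$ at $\hat x$ along $z$ is

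$$\sum_{u\notin\{t_1,\dots,t_k\}}\big(\mu w_u|(Dz)_u|-\xi_u(Dz)_u\big).$$

It suffices to prove $|\xi_u|<\mu w_u$ in this sum. Convexity then shows that $\hat x$ is a minimizer and that all minimizers lie in $\mathcal V$. Uniqueness follows from (15).

*Away from the edges.* Put $t_0=0$, $t_{k+1}=n$, and $\varsigma_0=\varsigma_{k+1}=0$. For $u=(1-\lambda)t_j+\lambda t_{j+1}$ with $\lambda\in[0,1]$, let

$$\zeta:=s_u-(1-\lambda)s_{t_j}-\lambda s_{t_{j+1}}.\tag{16}$$

This vector is orthogonal to $\mathcal V$, has at most three edges, and has entries bounded by one. Thus $\langle\zeta,x_\star-\hat x\rangle=\langle\zeta,x_\star-X(t)\rangle=O(1)$. By (7), $\langle A\zeta,y-A\hat x\rangle=O(\sqrt{n\log n})=o(\ell)$. Consequently,

$$\xi_u=(1-\lambda)(\mu\varsigma_j-p_{t_j})+\lambda(\mu\varsigma_{j+1}-p_{t_{j+1}})+p_u+o(\ell).$$

By Lemma 4, $p_u=\theta\sum_{i=1}^kh_i\kappa(u-t_i)+o(\ell)$. If $u$ is farther than $\ell$ from every edge, it follows that

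$$|\xi_u|\le\mu-\theta\kappa(0)\min_i|h_i|+o(\ell)<\mu.$$

If $|u-t_j|\le\ell$ for some $1\le j\le k$, the other endpoint has weight $O(\ell/n)$. Since $\mu=o(n)$,

$$\varsigma_j\xi_u=\mu-\theta|h_j|\,[\kappa(0)-\kappa(u-t_j)]+o(\ell).$$

This lies in $(0,2\mu)$, which settles the indices with $w_u=2$. It is less than $\mu$ when $|u-t_j|\ge\eta\ell$, for any fixed $\eta>0$.

*Next to an edge.* Choose $\eta\in(0,1/2)$ with $\theta(1/2-\eta)>c'$. It remains to treat $u=t_j\pm b$, where $1\le b\le\eta\ell$ and $\Delta$ divides $b$. By (7), uniformly in $i$,

$$(A^{\mathsf T}(y-A\hat x))_i=(x_\star+\chi\sigma Z-\hat x)_i+o(1).$$

Summing the second estimate of Lemma 4 and using (14) gives

$$\frac{p_{t_j}-p_u}{h_jb}\ge\theta(\tfrac12-\eta)-o(1).$$

For $u=t_j+b$, the second inequality in (12) gives

$$\frac{\langle A(s_{t_j}-s_u),y-A\hat x\rangle}{h_jb}=\frac1b\sum_{t_j<i\le u}\Big(1\{i>\tau_j\}-1+\frac{\chi\sigma Z_i}{h_j}\Big)+o(1)\ge-c'-o(1).$$

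For $u=t_j-b$, the first inequality in (12) gives the same lower bound. In both cases $(\xi_{t_j}-\xi_u)/h_j>0$, so $0<\varsigma_j\xi_u<\mu$. ∎

**Completion of (a).** For $\Delta=1$, the hypothesis of Lemma 5 holds for some $t$ with probability

$$\prod_j\mathbb P\Big(Y^{(j)}\in\bigcup_{|t|\le T}\mathcal C_t(c')\Big).$$

Its conclusion implies $\mathcal S$, because $r/\log^2n\to\infty$. Let $T\to\infty$ and $c'\uparrow\theta/2$. Lemma 3 gives the lower bound, and Theorem 2 gives the matching upper bound.

**Completion of (b).** Fix $0<c''<c'<\theta/2$, and let $t_j$ be a multiple of $\Delta$ nearest to $\tau_j$. As $n\to\infty$, the probability that $|t_j-\tau_j|\le c''\Delta$ for all $j$ tends to $(2c'')^k+O(1/\Delta)$.

On this event, the noiseless means in (12) satisfy the threshold $c''$ for every $b\ge\Delta$. By the strong law of large numbers, all the corresponding noise means have magnitude at most $c'-c''$ with probability tending to one as $\Delta\to\infty$. Apply Lemma 5 with $T=\Delta$, let $\Delta\to\infty$, and then let $c''\uparrow\theta/2$. ∎

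### F. Proofs of Theorem 4 and Proposition 2

For a convex model with $\psi=\mu\Psi_B\circ D$, the point $x$ is a minimizer if and only if $\langle As_0,y-Ax\rangle=0$ and

$$\xi:=S^{\mathsf T}A^{\mathsf T}(y-Ax)+\nabla E(Dx)\in\mu\,\partial\|\cdot\|_1(Dx).\tag{17}$$

*Proof of Theorem 4.* Take $x$ and $x'=x+z$ as in Appendix D, with $\eta_0\le\eta$. Put $p=\nabla E(\gamma Dx)$ and $p'=\nabla E(\gamma Dx')$. The reproduction hypothesis and (17) give

$$p\in\mu\,\partial\|\cdot\|_1(Dx),\qquad p'\in\mu\,\partial\|\cdot\|_1(Dx').$$

At $Dx$, the tangent plane of $E$ based at $\gamma Dx$ has value $E(\gamma Dx)+\mu(1-\gamma)\|Dx\|_1$. This is at least $E(Dx)$, since $\|\nabla E\|_\infty\le\mu$. The plane therefore also touches $E$ at $Dx$, and $\nabla E(Dx)=p$.

Since $\|Dx'\|_1=\|Dx\|_1$, the subgradient inequalities give $\langle\xi,Dz\rangle\le0\le\langle p',Dz\rangle$. Also, $\frac12v^{\mathsf T}Mv-E(v)$ is a supremum of affine functions of $v$, so its gradient is monotone. Hence

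$$\langle y-Ax,Az\rangle=\langle\xi-p,Dz\rangle\le\langle p'-p,Dz\rangle\le\gamma(Dz)^{\mathsf T}MDz\le\gamma\theta\|Az\|^2.$$

This is (13) with $2\gamma\theta$ in place of $\theta$. The rest of Appendix D applies unchanged. ∎

*Proof of Proposition 2.* (a) Fix $\gamma\in(0,1/2]$ and a small $\eta$, and let $x$ be as in Theorem 4. Let $p$ interpolate linearly the values $0,\mu\varsigma_1,\dots,\mu\varsigma_k,0$ at $0,t_1,\dots,t_k,n$. Then $DD^{\mathsf T}p$ is supported on the edges and has entries $O(\mu/n)=o(1)$.

So $\bar v=\gamma Dx-DD^{\mathsf T}p/\theta$ has the sign pattern of $Dx$, and $M(\gamma Dx-\bar v)=p\in\mu\,\partial\|\cdot\|_1(\bar v)$. Thus $\bar v$ is the inner minimizer and $\nabla E(\gamma Dx)=p$. By (17), $\gamma x$ is reproduced. Apply Theorem 4 and let $\gamma\downarrow0$.

(b) By symmetry, assume $h_j,h_{j+1}>0$. On $\mathcal S$, let $x$ be a qualifying minimizer and put $p=\nabla E(Dx)$, with $p_0=p_n=0$. By Fact 1(b),

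$$2p_u-p_{u-1}-p_{u+1}=\theta(Dx-\bar v)_u.$$

Suppose that $(Dx)_u=0$ and $\bar v_u\ne0$. Then $p_u=\mu\operatorname{sgn}\bar v_u$ and $\|p\|_\infty\le\mu$. The left side is therefore zero or has the sign of $\bar v_u$, whereas the right side has the opposite sign. This contradiction shows that $p$ is affine between consecutive edges of $x$.

For $t_j<u<t_{j+1}$ and $\zeta$ as in (16), condition (17) now gives

$$\mu\ge\xi_u=\mu+\langle\zeta,x_\star\rangle+\langle\zeta,\varepsilon\rangle.$$

On $(t_j,t_{j+1}]$, both $\zeta$ and $x_\star$ are nondecreasing, and $\zeta$ has mean zero. So $\langle\zeta,x_\star\rangle\ge0$, and hence $\langle\zeta,\varepsilon\rangle\le0$. Equivalently, the partial sums of $\varepsilon$ stay on or above their chord over $[t_j,t_{j+1}]$.

Both endpoints are within $o(n)$ of $\tau_j,\tau_{j+1}$, which are independent of $\varepsilon$. By Donsker's theorem, the limiting probability is at most the probability that a Brownian bridge is everywhere nonnegative. That probability is zero. ∎
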